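# A Calculus of Sharp Bounds for Continuous Actions

Claude

*Autonomous unpublished manuscript*

## Abstract

When the do-calculus fails to identify the effect of an action, the data may still confine that effect to an interval. We compute this interval exactly for a large class of causal graphs with continuous variables and hidden common causes. A polynomial-time test divides the variables into *free* and *chance* variables and gives each free variable an information set. Treating the free variables as decisions turns the causal graph into an influence diagram. Whenever the calculus identifies the chance part, every strategy in this diagram is realized, to any accuracy, by a causal model that reproduces the given observational and experimental densities exactly. We give a graphical condition that is necessary and sufficient for the worst and best strategies always to yield the sharp bounds. The bounds apply to all data generated by a positive continuous model, and to conditional policies, stochastic policies and contrasts between them. For a fixed action with nested information sets, they are closed-form expressions in integrals, maxima and minima.

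## 1 INTRODUCTION

The calculus of actions [Pearl 1994] answers a causal query in one of two ways. Either it reduces the query to a formula in the available probabilities, or it fails, and then no such formula exists [Huang & Valtorta 2006, Shpitser & Pearl 2006; for experimental inputs, Lee et al. 2019, Kivva et al. 2022]. The second answer is of little use to someone who has to act. It says that some two models agree on their data and disagree on the effect. It does not say how far apart the effects can be for the data at hand. Pearl's paper remarks in a footnote that bounds can be calculated in such cases, but its rules manipulate only equalities.

For discrete variables the problem has an algorithmic solution. Early bounds [Manski 1990] were followed by linear programs over response functions [Balke & Pearl 1994, Sachs et al. 2023] and by polynomial programs for general graphs [Duarte et al. 2024]. Bellot [2026] gives a graphical criterion for a linear program to suffice. These programs grow exponentially with the number of states, and they do not reveal what happens when measurements are continuous. Work on continuous treatments has mostly addressed particular graphs, for instance by optimizing over a chosen family of mechanisms [Kilbertus et al. 2020] or by limiting the strength of confounding [Dalal & Tchetgen Tchetgen 2025]; see also [Zhang 2026].

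Consider a dose $X$ that acts on an outcome $Y$ through a blood concentration $M$, with a hidden cause of both $X$ and $M$. The effect of $X$ is not identifiable. Still, $E[Y|do(x)]$ is an average of the numbers $E[Y|m]$, so it lies between their minimum and maximum. It is as though an adversary had been allowed to choose $M$. To extend this argument to other graphs we must know which variables the adversary controls and what it may look at when choosing them. We must also know whether a model of the given graph can imitate the adversary without changing the data.

The idea behind our answer is that a continuous variable can carry messages in its low-order digits. Hidden causes supply keys that keep these messages from leaving any trace in the data. Certain variables can thereby learn that an intervention is under way, learn the values of certain distant ancestors, and respond as they please. Influence diagrams [Howard & Matheson 1981], which Pearl set aside as a way of representing the *agent's* actions, turn out to represent exactly what the agent does not know.

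The construction has several precedents. Gunsilius [2021] encoded an instrument in a continuous treatment to prove Pearl's [1995] conjecture that such instruments cannot be tested. Parity checks along spanning trees come from Shpitser and Pearl [2006], and Evans [2021] used them to pass a value between nonadjacent variables while leaving the other variables independent. Releasing a message only when a distributed condition holds, and hiding it in samples from a prescribed distribution, are ideas from cryptography [Gertner et al. 2000, Hopper et al. 2002]. Here we must match prescribed data exactly, replace many mechanisms at once, and prove that no other model does better.

Section 2 reviews what we need from the calculus. Section 3 states the result and applies it, and Section 4 proves it. We do not obtain sharp bounds for every graph; Section 3.4 describes the cases that remain.

## 2 CAUSAL FACTORS AND HEDGES: A REVIEW

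Let $G$ be a finite directed acyclic graph with observed variables $V$ and hidden variables $U$. As is customary, the hidden variables are roots, and each may have any number of children [Evans 2016]. Observed variables take values in $[0,1]$. We write $pa(A)$ for the set of observed parents of members of $A$, which may intersect $A$.

A *model* of $G$ gives the hidden variables independent distributions on arbitrary spaces, and gives each $i\in V$ a conditional density $k_i(v_i|pa_i,u)$ that depends on $u$ only through the hidden parents of $i$. We require $k_i$ to be measurable, bounded, and continuous in the observed arguments uniformly in $u$. The model is *positive* if all the $k_i$ are at least some constant $c>0$. For $A\subseteq V$, the density of $A$ when all other observed variables are held fixed is

$$Q[A](v)=E_U\prod_{i\in A}k_i(v_i|pa_i,U). \tag{1}$$

The *data* are the functions $Q[V\setminus Z]$ for $Z$ in a given family $\mathcal Z$ of subsets of $V$. Passive observation corresponds to $Z=\emptyset$. We assume throughout that the data were generated by some positive model. Any model of $G$ with the same data, positive or not, is called *compatible*.

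Two observed variables are *linked*, written $i\leftrightarrow j$, if they share a hidden parent. A nonempty set is *connected* if it is connected by links among its own members. The *districts* of a set are its maximal connected subsets. The following identities are due to Tian and Pearl [2002] and can be derived from the three rules [Huang & Valtorta 2006]:

$$Q[A]=\prod_{D\text{ a district of }A}Q[D], \tag{2}$$

$$Q[B]=\int Q[A]\,dv_{A\setminus B}\qquad\text{if }B\subseteq A\text{ and }pa(B)\cap A\subseteq B, \tag{3}$$

$$Q[D]=\prod_{i\in D}\frac{Q[A^{\le i}]}{Q[A^{<i}]}\qquad\text{if }D\text{ is a district of }A\text{ and }Q[A]>0. \tag{4}$$

In (4), the superscripts denote initial segments of $A$ in a topological order.

Let $D$ be connected and disjoint from $Z$. A *$Z$-hedge* for $D$ is a connected set $T$, with $D\subsetneq T\subseteq V\setminus Z$, in which every member of $T\setminus D$ has a child in $T$. We call $D$ *computable* if, for some $Z\in\mathcal Z$ disjoint from $D$, it has no $Z$-hedge.

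To test this, start from $T=V\setminus Z$ and alternately keep the ancestors of $D$ within $T$ and the district containing $D$. Every $Z$-hedge survives both steps, and the process ends at $D$ or at a $Z$-hedge. If it ends at $D$, then (3) and (4) express $Q[D]$ in terms of the data. A computable factor is therefore continuous, positive, and the same in all compatible models.

## 3 A CALCULUS OF BOUNDS

### 3.1 PRELIMINARY NOTATION

Let $X\subseteq V$ be the variables acted upon. Let $S\subseteq V\setminus X$ satisfy $pa(S)\subseteq S\cup X$. Typically $S$ consists of the outcomes, the variables our policies consult, and their ancestors along paths that avoid $X$.

Fix a topological order. A *plan* $\sigma$ draws each member of $X$ from a distribution that depends weakly continuously on the earlier members of $S\cup X$. Plans include the actions $do(x)$, conditional actions given by continuous functions, and stochastic policies. A *criterion* is a finite sum $\Phi=\sum_\sigma E_\sigma[\phi_\sigma]$, where each $\phi_\sigma$ is a continuous function of $v_{S\cup X}$. A mean outcome is a criterion, and so is the difference between the mean outcomes of two plans.

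Let $\lambda_\sigma$ be the distribution on $S\cup X$ obtained when members of $S$ are drawn uniformly and members of $X$ follow $\sigma$. By (1), the value of the criterion in a model $M$ is

$$\Phi(M)=\sum_\sigma\int\phi_\sigma\,Q[S]\,d\lambda_\sigma. \tag{5}$$

We seek the range of $\Phi(M)$ over compatible models.

Call a connected set $D\subseteq V\setminus X$ *exposed* if, for every $Z\in\mathcal Z$ disjoint from $D$, it has a $Z$-hedge that meets $X$. An exposed set is not computable. A *relay* for $f\in S$ is a set $B$ with $f\in B\subseteq V\setminus X$ such that

- every member of $B$ other than $f$ has a child in $B$, and
- every district of $B$ is exposed.

Let $R(f)$ be the union of all relays for $f$, and put $I_f=pa(R(f))$. We call $f$ *free* if $R(f)\ne\emptyset$. We write $F$ for the set of free variables and $N=S\setminus F$ for the *chance* variables. The *information set* $I_f$ lies in $S\cup X$, consists of proper ancestors of $f$, and contains $R(f)\setminus\{f\}$.

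**Lemma 3.1**

1. *A connected subset of $V\setminus X$ that contains an exposed set is exposed. If $f$ is free, $R(f)$ is a relay.*
2. *If $j\in I_f$ is free, then $R(j)\subseteq R(f)$. If $j\in I_f\setminus X$ is linked to a member of $R(f)$, then $j\in R(f)$.*
3. *$R(f)$ can be found in polynomial time.*

*Proof.* Let $D\subseteq D'\subseteq V\setminus X$ with $D'$ connected and disjoint from $Z$. If $T$ is a $Z$-hedge for $D$ meeting $X$, then $T\cup D'$ is one for $D'$. This gives part 1, since each district of a union of relays contains a district of one of them. For the same reason, the sets $R(f)\cup R(j)$ and $R(f)\cup\{j\}$ in the two cases of part 2 are relays for $f$.

For part 3, start from $B=V\setminus X$. Alternately keep only the ancestors of $f$ within $B$ and delete the computable districts of $B$, until nothing changes. Every relay survives both steps, by part 1. No district $D$ of the final set is computable. A hedge for $D$ that avoided $X$ would have survived both steps along with $D$, which is impossible because $D$ is a district. So the final set is empty or is a relay, and it equals $R(f)$. ∎

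### 3.2 THE BOUNDS

A *strategy* $\pi$ assigns each $f\in F$ a bounded measurable conditional density $\pi_f(v_f|v_{I_f})$. Its value is

$$\Phi(\pi)=\sum_\sigma\int\phi_\sigma\,Q[N]\prod_{f\in F}\pi_f\;d\lambda_\sigma. \tag{6}$$

This is an expected utility in an influence diagram with limited memory [Lauritzen & Nilsson 2001], whose decision nodes are the free variables. If the districts of $N$ are computable, the calculus supplies $Q[N]$, and (6) is determined by the data.

We say that *visibility* holds if, whenever a district $K$ of $N$ has a member linked to a free variable $f$, we have $K\subseteq R(f)$.

**Theorem 3.2** *Suppose that every district of $N$ is computable.*

1. **Attainment.** *For every criterion $\Phi$, strategy $\pi$ and $\varepsilon>0$, some compatible model $M$ has $|\Phi(M)-\Phi(\pi)|<\varepsilon$.*

2. **Sharpness.** *If visibility holds, then for every criterion the closure of $\{\Phi(M):M\text{ compatible}\}$ is exactly*

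$$\Big[\inf_\pi\Phi(\pi),\ \sup_\pi\Phi(\pi)\Big]. \tag{7}$$

3. **Necessity.** *If visibility fails, there are data generated by a positive model, a criterion, and a compatible model $M$ such that $\Phi(M)>\sup_\pi\Phi(\pi)$.*

Part 1 says that no method can exclude a value in (7) without making further assumptions. Part 2 says that the three rules, supplemented by optimization over the free variables, extract everything the data imply about $\Phi$. The optimization can often be carried out symbolically.

**Corollary 3.3** *Assume the conditions of part 2, and let $\Phi=E[\phi|do(x)]$. Suppose the free variables can be listed as $f_1,\dots,f_r$ with $I_{f_a}\cup\{f_a\}\subseteq I_{f_{a+1}}$. Let $W_0=N\cap I_{f_1}$, let $W_a=N\cap(I_{f_{a+1}}\setminus I_{f_a})$ for $0<a<r$, and let $W_r=N\setminus I_{f_r}$. The sharp upper bound is*

$$\int dw_0\,\max_{v_{f_1}}\int dw_1\cdots\max_{v_{f_r}}\int dw_r\;\phi\,Q[N], \tag{8}$$

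*and the sharp lower bound is obtained by replacing maxima with minima.*

*Proof.* No $\pi_f$ depends on $w_r$, so integrate it out of (6). What remains of $\phi\,Q[N]$ is a continuous function of $v_{f_r}$ and $v_{I_{f_r}}$. Its average under $\pi_{f_r}$ is at most its maximum over $v_{f_r}$. The maximum is approached uniformly by concentrating $\pi_{f_r}$ near the best point of a fine grid. Repeat with $f_{r-1},\dots,f_1$. ∎

**Corollary 3.4** *The districts of $N$ are computable and visibility holds, so that (7) is sharp, in each of the following cases.*

1. *No two members of $S$ are linked. Links to all other variables are unrestricted.*
2. *Any two variables in the same district of $V$ are joined by an arrow. The pattern of links, and the arrows between districts, are unrestricted.*

*Proof.* In case 1, visibility is vacuous. A hedge for $\{i\}\subseteq N$ that avoided $X$ would lie in $S$ and contain a link. So if $\{i\}$ were not computable it would be exposed, and $i$ would be free.

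In case 2, let $K$ be a district of $N$ with last member $i$. Every earlier variable in the same district of $V$ is a parent of $i$. Suppose a free variable $f$ is linked to $K$. If $f$ preceded $i$, then $K\cup R(f)$ would be a relay for $i$. Hence $f$ follows $i$, the same set is a relay for $f$, and visibility holds.

Any hedge $T$ for $K$ contains some $j\notin K$ linked to $K$. This $j$ precedes $i$, so it is a parent of $i$ and lies in $S\cup X$. It is not in $N$, because $K$ is a district, and we have just seen that it is not free. Thus $j\in X$. If $K$ were not computable, it would be exposed, and would be a relay for $i$. ∎

### 3.3 EXAMPLES

In these examples the data are the observational density $p$, each link has its own hidden variable, and we bound the mean of $Y$.

**Task-1, a confounded front door.** Take $X\to M\to W\to Y$ with $X\leftrightarrow Y$ and $X\leftrightarrow M$. The second link spoils the front-door formula. The set $\{X,M\}$ is a hedge for $\{M\}$, so $M$ is free, with $I_M=\{X\}$. The sets $\{W\}$ and $\{Y\}$ are computable. Thus $E[Y|do(x)]$ ranges exactly between the minimum and maximum over $m$ of

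$$\int p(w|m)\iint E[Y|x',m',w]\,p(x',m')\,dx'\,dm'\,dw. \tag{9}$$

A strategy may choose $m$ separately for each $x$. The sharp bounds on the contrast between two doses are therefore plus and minus the length of this interval.

**Task-2, the price of one more link.** Take $W\to L\to M\to Y$, $W\to Y$, $X\to M$ and $X\leftrightarrow M$. Write $h(m,w)=E[Y|m,w]$. The only free variable is $M$, with $I_M=\{X,L\}$, and the sharp upper bound is

$$\int dl\,\max_m\int p(w,l)\,h(m,w)\,dw. \tag{10}$$

Now add the link $L\leftrightarrow M$. Then $R(M)=\{L,M\}$ and $I_M=\{X,L,W\}$. Visibility still holds, and the bound becomes

$$\int p(w)\,\max_m h(m,w)\,dw. \tag{11}$$

The new link costs as much as an arrow $W\to M$ would. This is so even if the data show no dependence among $W,L,X,M$. For example, let these four be independent and uniform, with $h=\frac12+\frac18(2m-1)(2w-1)$. Without the link, the effect is exactly $\frac12$. With it, the sharp interval is $[\frac7{16},\frac9{16}]$.

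**Task-3, concurrent actions.** Take $X_2\to A\to B\to Y$ and $X_1\to B$, with links $X_1\leftrightarrow B$, $X_2\leftrightarrow Y$ and $A\leftrightarrow Y$. Under $do(x_1)$, only $B$ is free, and the sharp upper bound is

$$\int da\,\max_b\int p(x_2,a)\,E[Y|x_2,a,b]\,dx_2. \tag{12}$$

Under $do(x_1,x_2)$, both districts of $\{A,B,Y\}$ are exposed, so this set is a relay for $Y$. The interval is then $[0,1]$ whatever the data, although the effect on $Y$ of its only observed parent is identifiable.

### 3.4 DISCUSSION

Every graph can be brought into case 2 of Corollary 3.4 by adding arrows and enlarging $S$ accordingly. The method therefore gives valid bounds in every graph, and these are sharp for the enlarged graph.

Two situations remain open. When the districts of $N$ are computable but visibility fails, (7) is attained but may be too narrow, because a free variable can anticipate a chance variable that it does not see. When a district of $N$ is not computable, (6) is not determined by the data. An example is $X\to Y_1$ with $X\leftrightarrow Y_2\leftrightarrow Y_1$. As in the discussion of Figure 5 in [Pearl 1994], the effect on each outcome is identifiable and the effect on the pair is not. No variable is free here; what is unknown is a dependence.

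Continuity is needed for attainment. With discrete variables, inequalities such as $P(y|do(x))\ge P(x,y)$ can narrow the interval. The mechanisms we construct are continuous but oscillate rapidly, so a quantitative smoothness assumption may also narrow it.

## 4 PROOF OF THEOREM 3.2

### 4.1 EVERY MODEL IS A MIXTURE OF STRATEGIES

Assume visibility, and let $M$ be compatible. For each district $K$ of $N$, let $U_K$ be the set of its hidden parents. These sets are disjoint. For fixed $v$,

$$w_K(u_K;v)=\frac{\prod_{i\in K}k_i(v_i|pa_i,u_K)}{Q[K](v)}$$

is a probability density with respect to the distribution of $U_K$. It depends on $v$ only through $K\cup pa(K)$. It is bounded by a constant $b$, since $Q[K]$ is continuous and positive.

We sample from $w_K$ using randomness that does not depend on $v$. Take independent pairs $(u^1,t^1),(u^2,t^2),\dots$, with $u^a$ distributed as $U_K$ and $t^a$ independently uniform on $[0,b]$. Let $\tilde U_K$ be the first $u^a$ with $t^a<w_K(u^a;v)$, using a fixed default on the null event that there is none. Draw the remaining hidden variables from their own distributions, and let $\omega$ collect all this randomness. Then

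$$Q[S](v)=Q[N](v)\;E_\omega\prod_{f\in F}k_f\big(v_f|pa_f,\tilde U(\omega,v)\big). \tag{13}$$

The factor for $f$ involves $\tilde U_K$ only if $f$ is linked to $K$. In that case visibility gives $K\cup pa(K)\subseteq I_f$. Also $pa_f\subseteq I_f$. So for each $\omega$ the factors in (13) form a strategy $\pi^\omega$, and $\Phi(M)=E_\omega\Phi(\pi^\omega)$ lies in (7).

The values of strategies form an interval, because $\Phi$ is continuous along the segment between any two strategies. Part 2 will therefore follow from part 1. Parts 1 and 3 rest on the next proposition.

**Proposition 4.1** *Let $M$ be a positive model. For each $f\in F$, let $\xi_f\in\{0,1\}$ be constant or a function of one hidden parent of $R(f)$, and let $\pi_f(v_f|v_{I_f},\xi_f)$ be a continuous conditional density. Let $M_\pi$ be the process obtained from $M$ by replacing each $k_f$ with $\pi_f$. For every criterion, there are models $M'$ of $G$ with the same data as $M$ and with $\Phi(M')$ arbitrarily close to $\Phi(M_\pi)$.*

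The process $M_\pi$ need not be a model of $G$, and it need not reproduce the data. We prove the proposition in Sections 4.2–4.5.

### 4.2 WRITING DIGITS INTO A CONTINUOUS VARIABLE

Let $\Gamma$ be a finite product of cyclic groups, of size $n\ge2$. We call the coordinates of its elements *digits*. Identify $\Gamma$ as a set with $\mathbb Z_n$ by mixed-radix notation. Adding $1$ in $\mathbb Z_n$ changes each digit by at most $1$, cyclically.

On the circle $\mathbb R/\mathbb Z$, define

$$\tau_g(t)=\max\{0,\,1-n\,\mathrm{dist}(t,g/n)\},\qquad g\in\mathbb Z_n .$$

These functions are continuous, sum to $1$, and each has integral $1/n$. Fix a large integer $m$. To *read* a value $v$ is to draw $a\in\Gamma$ with probability $\tau_a(mv)$.

For a density $\kappa$ on $[0,1]$, the fractional part of $mv$ has density

$$h(t)=\frac1m\sum_{j=0}^{m-1}\kappa\Big(\frac{j+t}m\Big).$$

Let $H$ be its distribution function, viewed as a continuous map of the circle. To *write* $g$ using $\kappa$ is to draw $v$ from

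$$\kappa^g(v)=n\,\kappa(v)\,\tau_g\big(H(mv)\big). \tag{14}$$

**Lemma 4.2** *Let $\kappa$ range over a bounded equicontinuous family of densities.*

1. *Each $\kappa^g$ is a density, and the average of $\kappa^g$ over $g$ is $\kappa$.*
2. *For large $m$, if $\kappa^g(v)>0$, every possible reading of $v$ is within $2$ of $g$ in each digit.*
3. *As $m\to\infty$, $\int\psi\kappa^g-\int\psi\kappa\to0$, uniformly in $\kappa$, in $g$, and in $\psi$ from any bounded equicontinuous family.*

*Proof.* Under $\kappa$, the variable $H(mv)$ is uniform. Together with $\sum_g\tau_g=1$, this gives part 1.

Since $h$ is a Riemann sum, $h\to1$ uniformly, and for large $m$ we have $|H(t)-t|<1/n$. If $\kappa^g(v)>0$ and $\tau_a(mv)>0$, then $\mathrm{dist}(a/n,g/n)<3/n$. So $a$ and $g$ differ by at most $2$ in $\mathbb Z_n$, which gives part 2.

For part 3, let $\rho(t)$ be the same Riemann sum formed from $\psi\kappa$. Then

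$$\int\psi\kappa^g-\int\psi\kappa=\int_0^1\Big(\rho(t)-h(t)\int\psi\kappa\Big)\,n\,\tau_g(H(t))\,dt,$$

and the expression in parentheses tends to zero uniformly. ∎

We also need shared keys. Given a connected set $T$ and a modulus, choose an oriented spanning tree of links. For each tree edge, adjoin an independent uniform residue to a hidden parent common to its endpoints. Let $L_i$ be the sum of the residues on edges entering $i$ minus the sum on edges leaving $i$. Variable $i$ can compute $L_i$.

Removing leaves one at a time shows that the edge residues correspond bijectively to the vectors $(L_i)_{i\in T}$ with sum zero. Thus **the $L_i$ sum to zero, and any proper subfamily of them is independent and uniform.** We call $(L_i)$ a *pad* on $T$.

### 4.3 THE NEW MODEL

For each $f\in F$ we run $t$ *rounds*, all within a single draw of the variables. Every round of every $f$ has its own pads and its own digits. Each variable reads each of its observed parents once, with private randomness. We describe the construction for one $f$, writing $R=R(f)$.

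**Tests.** Put $n_0=4|V|+2$. For each district $D$ of $R$ and each $Z\in\mathcal Z$ disjoint from $D$, fix a $Z$-hedge $T$ for $D$ that meets $X$. Give each $j\in T\setminus D$ a child $j^+\in T$. In each round, place a pad modulo $n_0$ on $T$, and let each $i\in T$ compute

$$c_i=L_i+\sum_{j:\,j^+=i}\tilde c_j .$$

Members $j$ of $T\setminus D$ write $c_j$ in a digit reserved for this hedge and round, and $\tilde c_j$ is the reading of that digit by $j^+$. Summing over $T$ gives

$$\sum_{i\in D}c_i=\sum_{j\in T\setminus D}(\tilde c_j-c_j). \tag{15}$$

One designated member of $D$ tests whether its $c_i$ equals $2|V|+1$. Every other member of $D$ tests whether its $c_i$ equals $0$. A member of $R$ *fails* the round if any of its tests is false.

**The message.** Assign each member of $I_f$ to one of its children in $R$. That child rounds the value $v$ to $\ell/q$, choosing $\ell\in\{0,\dots,q\}$ with probability $\max\{0,1-|qv-\ell|\}$. Assign $\xi_f$ to a member of $R$ that can compute it. The resulting list $\ell=(\ell_1,\dots,\ell_d)$ is the message, and it is the same in all rounds. Define

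$$\mathrm{code}(\ell)=(4|V|+1)\sum_{a=1}^d\ell_a\,(q+1)^{a-1}.$$

This is a sum of terms $\gamma_i$, where $\gamma_i$ is known to $i\in R$.

Let $J$ be the set of integers within $2|V|$ of the code of some list in $\{0,\dots,q\}^d$. It is an interval, and each of its elements decodes to a unique list. We regard $J$ as a subset of $\mathbb Z_{n_1}$ for a large $n_1$. We write $\pi_f(\cdot|\ell)$ for $\pi_f$ at the point that $\ell$ describes, counting any nonzero entry in the place of $\xi_f$ as $1$.

**Transmission.** Give each $j\in R\setminus\{f\}$ a child $j^*\in R$. In each round, place a pad $(L'_i)$ modulo $n_1$ on each district of $R$. Each $i\in R$ draws a private uniform mask $\mu_i\in\mathbb Z_{n_1}$ and computes

$$e_i=L'_i+\gamma_i+\mu_i\,\mathbf 1\{i\text{ fails}\}+\sum_{j:\,j^*=i}\tilde e_j .$$

Members $j\ne f$ write $e_j$, and $\tilde e_j$ is the reading by $j^*$. Summing over $R$ gives

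$$e_f=\mathrm{code}(\ell)+\sum_{i\text{ fails}}\mu_i+\sum_{j\in R\setminus\{f\}}(\tilde e_j-e_j). \tag{16}$$

**The decision.** The $t$ values of $e_f$ form the *word* of $f$. If some entry lies in $J$, then $f$ decodes the first such entry to a list $\ell'$ and selects the density $\kappa_f=\pi_f(\cdot|\ell')$.

Let $\eta_{\ell'}$ be the probability that a uniformly random word decodes to $\ell'$, and let $\eta=\sum_{\ell'}\eta_{\ell'}\le t|J|/n_1$. If no entry lies in $J$, then $f$ selects

$$\kappa_f=\frac{k_f(\cdot|pa_f,u)-\sum_{\ell'}\eta_{\ell'}\,\pi_f(\cdot|\ell')}{1-\eta}. \tag{17}$$

Thus the selected density averages to $k_f$ when the word is uniform.

Every variable $i\notin F$ selects $\kappa_i=k_i(\cdot|pa_i,u)$. Finally, each variable fills its unused digits with private uniform values, obtaining $g_i\in\Gamma$, and draws its value from $\kappa_i^{g_i}$.

**Parameters.** Given $\varepsilon>0$, choose the parameters in the following order, so that each requirement holds for every $f$.

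1. Choose $t$ with $(1-n_0^{-s})^t<\varepsilon$, where $s$ is the number of tests in one round.
2. Choose $q$ so that rounding changes $\pi_f$ by at most $\varepsilon$.
3. Choose $n_1$ so that $2t|J|/n_1<\varepsilon$ and $(t|J|/n_1)\sup\pi_f\le c/2$, where $c$ is the lower bound on the kernels of $M$. Then (17) is a density.
4. The group $\Gamma$ is now fixed (add an unused digit if it would be trivial), and the selectable densities form a bounded equicontinuous family. Choose $m$ large.

Average over the private randomness to obtain the kernels $k'_i$ of $M'$. Each is a finite mixture of densities (14), with weights continuous in the observed parents. It depends only on the parents of $i$ in $G$, whose hidden members now carry the pads. It is bounded, and continuous in the observed arguments uniformly in the hidden ones. So $M'$ is a model of $G$.

### 4.4 THE DATA ARE UNCHANGED

Fix $Z\in\mathcal Z$ and a point $v$. In $M'$,

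$$Q'[V\setminus Z](v)=E\prod_{i\notin Z}\kappa_i^{g_i}(v_i), \tag{18}$$

where the expectation is over the original hidden variables, the pads and the private randomness. Because $v$ is fixed, the readings and roundings are independent of the pads and masks. Condition on the readings, the roundings and the original hidden variables.

The test digits written by variables outside $Z$ are then independent and uniform. Indeed, those belonging to one hedge and round are translates of a proper subfamily of a pad. Now condition on the test pads as well, which fixes who fails. There are two cases.

*Case 1: some variable $j\notin Z$ has a test digit that differs by more than $2$ from its reading.* By Lemma 4.2, the factor for $j$ in (18) is zero, whatever its other digits and whichever density it selects.

*Case 2: there is no such variable.* Consider a district $D$ of some $R(f)$, and any round.

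If $D$ meets $Z$, then the $L'_i$ for $i\in D\setminus Z$ are independent and uniform.

If $D$ does not meet $Z$, its chosen $Z$-hedge lies outside $Z$. By (15), $\sum_{i\in D}c_i$ is within $2|V|$ of zero. It cannot equal $2|V|+1$ modulo $n_0$, so some member of $D$ fails. That member's mask removes the only constraint on the pad. Hence the values $L'_i+\mu_i\mathbf 1\{i\text{ fails}\}$, for $i\in D$, are independent and uniform.

Pads and masks are independent across districts, rounds and free variables. So in Case 2 all transmission digits and all words of variables outside $Z$ are independent and uniform.

In both cases, we may replace the transmission digits and words by independent uniform variables without changing the conditional expectation of (18). After this replacement, all the $g_i$ and all the words are independent and uniform. Averaging over $g_i$ turns $\kappa_i^{g_i}$ into $\kappa_i$, and averaging over the word turns $\kappa_i$ into $k_i$. Thus $Q'[V\setminus Z](v)=Q[V\setminus Z](v)$ at every $v$.

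### 4.5 THE EFFECT OF A PLAN

Run $M'$ under a plan $\sigma$. Every chosen hedge meets $X$, so the values $L_i$ used by its members outside $X$ are independent and uniform. Draw all the masks first, and then generate the variables in order. Each tested quantity $c_i$ is a fresh uniform $L_i$ plus a quantity independent of it. The tested quantities are therefore independent and uniform, and independent of the masks.

Fix $f\in F$. Except with probability $\varepsilon$, some round has no failure. No member of $R(f)$ is acted upon, so by Lemma 4.2 the last sum in (16) is always within $2|V|$ of zero. In a round without failure, $e_f$ thus lies in $J$ and decodes to the true message.

In a round with a failure, the sum of masks in (16) is uniform given the test outcomes. For $e_f$ to lie in $J$, this sum must lie in $J-J$, which has probability at most $2|J|/n_1$. Summing over rounds, we find that $f$ decodes the true message with probability at least $1-2\varepsilon$.

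Number the variables in order. Let $\psi_i(v_1,\dots,v_i,u)$ be the expectation of $\phi_\sigma$ in $M_\pi$ under $\sigma$, given $U=u$ and the first $i$ values. These functions do not depend on the parameters of $M'$. By backward induction they are bounded and continuous in $v$, uniformly in $u$; at members of $X$ this uses the weak continuity of $\sigma$ and compactness.

Write $E'$ for expectation in $M'$ under $\sigma$. Then $E'\psi_{|V|}=E'\phi_\sigma$, while $E'\psi_0$ is the expectation of $\phi_\sigma$ in $M_\pi$. We bound $|E'\psi_i-E'\psi_{i-1}|$ by conditioning on everything that precedes the draw of $v_i$, including $\kappa_i$ and $g_i$.

- For $i\in X$, the difference is zero.
- For $i\notin X\cup F$, it tends to zero as $m\to\infty$, by part 3 of Lemma 4.2.
- For $i\in F$, there are two further errors. Rounding contributes at most $\varepsilon\|\phi_\sigma\|_\infty$, and failure to decode the true message contributes at most $4\varepsilon\|\phi_\sigma\|_\infty$.

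Summing over $i$ and over the finitely many plans proves Proposition 4.1. ∎

### 4.6 ATTAINMENT AND NECESSITY

For part 1, first let $\pi$ be continuous. Apply Proposition 4.1 to a positive model that generates the data, with constant $\xi_f$. In $M_\pi$, the density of $S$ is $Q[N]\prod_f\pi_f$, so $\Phi(M_\pi)=\Phi(\pi)$.

Now let $\pi$ be measurable. Under each $\lambda_\sigma$, the variable $v_f$ is uniform and independent of $v_{I_f}$. Approximate $\pi_f$ in $L^1(\sum_\sigma\lambda_\sigma)$ by continuous functions $\rho$ of $(v_f,v_{I_f})$ with $0\le\rho\le\sup\pi_f$. Put $z=\int\rho\,dv_f$ and replace $\rho$ by $(\rho+(1-z)^+)/\max\{1,z\}$. These are uniformly bounded continuous conditional densities, and they still converge to $\pi_f$. The values (6) converge as well, which proves part 1 and hence part 2.

For part 3, suppose that a district $K$ of $N$ is linked to a free variable $f$, and $K\not\subseteq R(f)$. Following links from $f$ into $K$, we find a chance variable $j\notin R(f)$ that shares a hidden parent with a member of $R(f)$. By Lemma 3.1, $j\notin I_f$, and $I_g\subseteq I_f$ for every free $g\in I_f$.

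Let this hidden parent carry a fair bit $\xi$. Define a positive model by

$$k_j(v_j|\xi)=1+(2\xi-1)\big(v_j-\tfrac12\big)$$

and $k_i=1$ for $i\ne j$. All its factors $Q[A]$ equal $1$. Take any action $do(x)$ and

$$\Phi=E\big[(V_f-\tfrac12)(V_j-\tfrac12)\,\big|\,do(x)\big].$$

Under any strategy the chance variables are independent and uniform, and $V_f$ is generated without reference to $V_j$. So $\Phi(\pi)=0$ for every $\pi$.

Apply Proposition 4.1 with $\xi_f=\xi$, with $\pi_f=1+(2\xi-1)(v_f-\frac12)$, and with uniform densities for the other free variables. In $M_\pi$, given $\xi$, the two factors of the criterion are independent and each has mean $(2\xi-1)/12$. Compatible models therefore give $\Phi$ values arbitrarily close to $1/144$. This proves part 3. ∎

## 5 CONCLUSIONS

For continuous variables, the factors that the calculus of actions cannot compute can often be described exactly: they behave as decisions made by an adversary whose information is specified by the graph. An investigator faced with an unidentifiable effect can then proceed as follows.

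1. Find the free variables and their information sets.
2. Use the three rules to compute the factor of the chance variables.
3. Check visibility.
4. Solve the resulting influence diagram for its worst and best strategies.

When steps 2 and 3 succeed, the result is the exact range of the effect, obtained without parameterizing any hidden variable. A narrower interval must rest on assumptions beyond the graph and the data. Repeating the computation with an arrow or link removed, or with an experiment added to $\mathcal Z$, shows how much that assumption or experiment is worth.
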